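# A sharp threshold for variational EM from a random start in weighted networks

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Determine when variational EM, started at random and re-estimating all parameters, finds two communities in a Gaussian weighted network.
- Prove that below the threshold it stays trapped forever, for any number of communities.
- Compute its limiting success probability in the symmetric model, which never exceeds $P(|N(0,1)|>1)\approx0.317$.

**Abstract:** Variational EM is a standard method for fitting weighted stochastic block models, but its guarantees concern the global maximizer or an informative starting point. We analyze the iteration itself from a random start, with proportions, block means and block variances all re-estimated. Let $\Lambda\to\infty$ be the signal per node and $s^2$ the part of it visible in the weighted degrees. For two communities and $\Lambda=o(n^{2/3})$, there is a sharp threshold at $\Lambda s^4=27/256$. Above it, one run attains the optimal error exponent. Below it, for any number of communities, the iterates remain uninformative at all times. In the symmetric two-community model the algorithm needs a contrast of order $n^{-1/6}$, although $\sqrt{\log n/n}$ suffices statistically, and we determine its limiting probability of success.

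**Keywords:** weighted network; variational EM; random initialization; sharp threshold

**2020 Mathematics Subject Classification:** 62H30; 05C80; 62F12

## 1 Introduction

The likelihood of a block model is a sum over all community assignments, so it is commonly replaced by a mean-field lower bound and optimized by variational EM [2, 3]. Liu, Zhang and Li [1] studied this method for Gaussian edge weights with block-dependent means and variances. They proved that the maximizer of the bound estimates the parameters consistently. Their result on community recovery assumes known parameters, and neither result concerns the output of their algorithm.

Existing theory falls into three groups. The first treats the global maximizer [1, 4, 5]. The second treats the iteration from an informative start: Zhang and Zhou [6] obtained the optimal error rate for binary networks, and Liu, Wang and Yue [7] did so for general block matrices after spectral initialization. The third treats random starts. For two equal communities in a binary network, Refs. [8, 9] show that a random start can succeed when the parameters are held fixed, but leads to an uninformative fixed point when they are re-estimated. Ref. [10] obtains better behavior by changing the variational family.

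The negative result of Refs. [8, 9] is for a fitted model with one within-community and one between-community parameter. The algorithm of Refs. [1, 3] fits every block separately, and we show that this changes the answer. From a random start it first fits a Gaussian mixture to the weighted degrees. The fitted mixture is weakly correlated with the communities, and the interaction between nodes adds a cubic feedback to this correlation. The feedback either stalls or grows until the communities are found. We locate the transition exactly. To our knowledge, this is the first sharp threshold for randomly started variational EM with estimated parameters in a block model.

Several ingredients have precedents. The slow cubic drift of EM for poorly separated mixtures appears in Refs. [12, 13]. The feedback resembles tensor power iteration [14], and degrees were used for classification in Ref. [15]. Our final contraction step follows Ref. [6].

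Section 2 defines the model and Section 3 the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Weighted stochastic block model

Node $i\in[n]$ has a label $g(i)\in[K]$, and $\pi_k$ is the fraction of nodes with label $k$. Labels are deterministic unless stated otherwise. The weights $a_{ij}=a_{ji}$, $i<j$, are independent, with
$$a_{ij}\sim N\big(\mu^*_{g(i)g(j)},\sigma^{*2}_{g(i)g(j)}\big).$$
All parameters may depend on $n$. The labels computed below are unaffected by an affine change of the weights. We therefore normalize the pooled law $\sum_{k,l}\pi_k\pi_lN(\mu^*_{kl},\sigma^{*2}_{kl})$ to have mean 0 and variance 1.

Let $T(a)=(a,(a^2-1)/\sqrt2)$. A Gaussian law is determined by its feature mean $t=E\,T(a)$. Write $V(t)$ for the covariance of $T(a)$ under this law, so that $V(0)=I$. Let $t^*_{kl}$ be the feature mean of block $(k,l)$, and put $\bar t_k=\sum_l\pi_lt^*_{kl}$. Define
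$$s^2=n\sum_k\pi_k|\bar t_k|^2,\qquad \Lambda=n\sum_{k,l}\pi_k\pi_l|t^*_{kl}-\bar t_l|^2,\qquad \bar V=\sum_{k,l}\pi_k\pi_lV(t^*_{kl}). \tag{1}$$
Here $\Lambda$ measures the information about one label when all other labels are known. The quantity $s^2\le\Lambda$ measures the part carried by the weighted degrees $\sum_ja_{ij}$ and $\sum_ja_{ij}^2$.

## 3 Variational EM algorithm

The variational parameter $\beta_i$ is a probability vector on $[K]$, and $\bar\beta=n^{-1}\sum_i\beta_i$. Fix any $\alpha_0\in(0,1/K)$, and let $\mathcal A$ be the set of probability vectors with all entries at least $\alpha_0$. Let $\varphi(\cdot\,;\mu,\sigma^2)$ be the Gaussian density.

**Algorithm 1.** Given $\beta=\beta^{(t)}$, compute $\beta'=\beta^{(t+1)}$ as follows.

1. Set $\hat\alpha=\arg\max_{\alpha\in\mathcal A}\sum_k\bar\beta_k\log\alpha_k$.
2. Let $\mu_{kl}$ and $\sigma_{kl}^2$ be the mean and variance of the $a_{ij}$, $i\ne j$, under the weights $\beta_{ik}\beta_{jl}$.
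3. Set $\beta'_{ik}\propto\hat\alpha_k\exp\{\sum_{j\ne i}\sum_l\beta_{jl}\log\varphi(a_{ij};\mu_{kl},\sigma_{kl}^2)\}$.

This is the algorithm of Ref. [1] with two conventions. Its implicit equation for $\beta$ is iterated once per step at all nodes simultaneously, as in Refs. [6, 9]. The proportions have a fixed floor, as in the parameter space of Ref. [4], and $\hat\alpha=\bar\beta$ whenever $\bar\beta\in\mathcal A$.

The estimated label of $i$ is $\arg\max_k\beta_{ik}^{(t)}$. Let $\mathrm{err}(t)$ be the fraction of misclassified nodes, minimized over permutations of $[K]$.

## 4 Theoretical results

**Assumption 1.** $K$ is fixed, $\min_k\pi_k$ is bounded away from zero, $\Lambda\to\infty$ and $\Lambda=o(n)$.

**Assumption 2.** The $\beta_i^{(0)}$ are i.i.d. and independent of the network. Their law is fixed, is not a point mass, and has its mean in the relative interior of $\mathcal A$.

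Assumption 1 is in force throughout. It says that a node carries much information while a single edge carries little. Assumption 2 covers uniform random labels and symmetric Dirichlet starts. Put
$$\omega=\Lambda^{-1/2},\qquad \varepsilon=\sqrt{\Lambda/n},\qquad\text{so that}\qquad n^{-1/2}=\varepsilon\omega=o(\omega).$$

For an array indexed by nodes, write $\langle v\rangle=n^{-1}\sum_iv_i$ and $\|v\|^2=\langle|v|^2\rangle$. For matrices, $|\cdot|$ is the operator norm. Choose $z_1(\alpha),\dots,z_K(\alpha)\in\mathbb R^{K-1}$, smooth in $\alpha$, with $\sum\alpha_kz_k=0$ and $\sum\alpha_kz_kz_k^\top=I$. Set $x_i=z_{g(i)}(\pi)$. The coordinates $\nu=1,2$ of the feature means decompose as
$$\sqrt n\,t^{*\nu}_{g(i)g(j)}=S_\nu\cdot(x_i+x_j)+x_i^\top\Delta_\nu x_j. \tag{2}$$
With $S=(S_1,S_2)$, we have $s^2=\|S\|_F^2$ and $\Lambda=s^2+\sum_\nu\|\Delta_\nu\|_F^2$.

Let $\bar T$ be the average of all $T(a_{ij})$. The degrees and their noise are
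$$y_i=n^{-1/2}\sum_{j\ne i}(T(a_{ij})-\bar T),\qquad \xi_i=y_i-S^\top x_i.$$
For a state $\beta$, define
$$u_i=\sum_k\beta_{ik}z_k(\bar\beta),\qquad \rho=\|u\|,\qquad R=\langle uy^\top\rangle,\qquad Q=\langle ux^\top\rangle.$$
Then $\beta_{ik}=\bar\beta_k(1+z_k(\bar\beta)\cdot u_i)$, and $u,x,y,\xi$ all have average zero. Thus $R$ is the overlap with the degrees and $Q$ is the overlap with the truth. Let $d(u)=\min_{A,A'}\|u-A\xi-A'x\|$.

Given a constant $L$ and a sequence $\eta_n\to0$, call a state *small* if
$$\rho\le L\sqrt\omega,\qquad |Q|+|RS^\top|\le L\omega,\qquad d(u)\le\omega^{3/4},\qquad|\hat\alpha-\bar\beta|\le\eta_n\omega. \tag{3}$$

**Lemma 1.** Let $s=O(1)$, and let $\eta_n\to0$ slowly enough. Uniformly over small states, in probability,
$$Q'=RS^\top+\sum_\nu Q\Delta_\nu Q^\top Q\Delta_\nu+o(|Q|+\sqrt\omega\rho), \tag{4}$$
$$R'=R\bar V-RR^\top R+Q'S+o(\sqrt\omega|Q|+\omega\rho). \tag{5}$$
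Moreover $d(u')=O(\sqrt\omega\rho)$, and the new state satisfies the last two conditions in (3).

To use the lemma, we write
$$\bar V=I-\tau\Pi-\tau'(I-\Pi)+E, \tag{6}$$
where $\Pi$ is an orthogonal projection with $S\Pi=S$ and $0\le\tau,\tau'=o(1)$. Define
$$\Xi=\max_{0\le v\le1}\Big\{\frac{(1-v)\tau}{s^2}+\frac{v(1-v)^3}{\Lambda s^4}\Big\}, \tag{7}$$
with $\Xi=\infty$ if $s=0$.

To see where (7) comes from, take $K=2$ and drop the errors. A nonzero fixed point along $S$ solves $q=sr+\Lambda q^3$ and $sq=\tau r+r^3$. With $v=\Lambda q^2$, this says that the expression in (7) equals 1.

Since $\sum\pi_k\pi_lt^*_{kl}=0$, we always have $\bar V=I+O(\varepsilon^2)$. One choice in (6) is therefore $\Pi=I$, $\tau=\tau'=0$ and $E=O(\Lambda/n)$. It gives $\Xi=27/(256\Lambda s^4)$.

### 4.1 Failure below the threshold

**Proposition 1.** Suppose Assumption 2 holds, $E=o(\omega)$ and $\liminf\Xi>1$. With probability tending to one:

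(a) $\inf_{t\ge2}\mathrm{err}(t)\ge\min_k\pi_k-o(1)$;

(b) $\sup_{t\ge1}\|\beta^{(t)}-\bar\beta^{(t)}\|^2=O(\Lambda^{-1/2})$, simultaneously for $m_n$ independent starts whenever $\log m_n=o(n/\Lambda)$.

**Theorem 1.** Let $K\ge2$ and suppose Assumption 2 holds. If $\Lambda=o(n^{2/3})$ and $\limsup\Lambda s^4<27/256$, then (a) and (b) hold with probability tending to one.

Theorem 1 covers all iterations, so running longer does not help. For $K=2$, the error in (a) is that of placing every node in one community.

### 4.2 Optimal recovery above the threshold

Let $K=2$ and write $q=Q$. The target is
$$\mathrm{err}(t)\le\exp\Big\{-(1-o(1))\frac{\Lambda}{8\pi_1\pi_2}\Big\}. \tag{8}$$
This is the Chernoff exponent for testing one label when the parameters and all other labels are known. In the symmetric model it equals the optimal exponent of Ref. [11]. It gives exact recovery when $\liminf\Lambda/(8\pi_1\pi_2\log n)>1$.

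**Proposition 2.** Suppose Assumption 2 holds, $E=o(s^2)$, $\varepsilon=O(s)$ and $\limsup\Xi<1$. There is a constant $C$ such that, with probability tending to one, (8) holds for all $t\ge C(1+s^{-2})\log n$.

**Theorem 2.** Let $K=2$ and suppose Assumption 2 holds. If $\liminf\Lambda s^4>27/256$ and $\Lambda/n=o(s^2)$, then the conclusion of Proposition 2 holds.

The second condition follows from the first when $\Lambda=o(n^{2/3})$, so Theorems 1 and 2 match in that range. The next result shows that the failure is caused by the start.

**Proposition 3.** Let $K=2$. Take any start, possibly depending on the network, with $\min_k\bar\beta_k$ bounded away from zero and $\Lambda^{1/4}|q|\to\infty$. With probability tending to one, (8) holds for all $t\ge C\log n$.

### 4.3 The symmetric model

**Theorem 3.** Let $K=2$, let the labels be i.i.d. uniform, and suppose Assumption 2 holds. Let all variances equal $\sigma^2$, with $\mu^*_{11}=\mu^*_{22}=\mu_0+\sigma\delta$ and $\mu^*_{12}=\mu_0-\sigma\delta$. Assume $\delta\to0$, $n\delta^2\to\infty$ and $n\delta^6\to\kappa\in[0,\infty]$. Put $Z_n=\sqrt n(\pi_1-\pi_2)$, $\zeta(0)=\infty$, and
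$$\zeta(\kappa)^2=\max_{0\le v\le1}\frac{1-v}{2}\Big(1+\sqrt{1+4v(1-v)/\kappa}\Big).$$
With probability tending to one:

(i) if $|Z_n|>\zeta(\kappa)$, then $\mathrm{err}(t)=0$ for all $t\ge\delta^{-2}(\log n)^2$;

(ii) otherwise, (a) and (b) of Proposition 1 hold.

In particular, the probability of exact recovery tends to $P(|N(0,1)|>\zeta(\kappa))$.

Success is thus decided by the sampling fluctuation of the community sizes, which restarts do not change. The inequality $\sqrt{1+4w}\le1+2w$ gives $\zeta(\kappa)=1$ for all $\kappa\ge1$.

## 5 Examples

In each example the variance $\sigma^2$ is common to all blocks, $\delta\to0$ and $n\delta^2\to\infty$.

**Example 1 (unequal degrees).** Let $K=2$ and $\mu^*_{kl}=\sigma\delta m_{kl}$, where $m$ is fixed and the $\pi$-averages of its two rows stay separated. Then $s^2\asymp\Lambda\asymp n\delta^2$. By Theorem 2, one random start attains the optimal exponent throughout this range.

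**Example 2 (equal degrees, unequal sizes).** Let $K=2$ and $\mu^*_{kl}=\sigma\delta z_k(\pi)z_l(\pi)$, with $\pi_1$ bounded away from $1/2$. Now $x_i^2=1+\gamma x_i$, where $\gamma^2=(\pi_1-\pi_2)^2/(\pi_1\pi_2)$. Only the squared weights contribute to $s$, giving $s^2\sim n\delta^4\gamma^2/2$ and $\Lambda\sim n\delta^2$. The sharp threshold is $n^3\delta^{10}\gamma^4=27/64$, so $\delta\asymp n^{-3/10}$.

**Example 3 (planted partition).** Let $K$ be arbitrary, the labels i.i.d. uniform and $\mu^*_{kl}=\sigma\delta\mathbf 1\{k=l\}$. Then $s^2=O_P(\delta^2)$. Theorem 1 gives failure throughout $n^{-1/2}\ll\delta\ll n^{-1/6}$.

**Table 1.** Limiting success probability, evaluated from the formula in Theorem 3.

| $\kappa$ | 0.001 | 0.01 | 0.1 | 0.5 | $\ge1$ |
|---|---|---|---|---|---|
| Probability | 0.0011 | 0.056 | 0.22 | 0.31 | 0.32 |

## 6 Conclusions

Randomly started variational EM finds communities through the weighted degrees. For two communities we determined exactly how much degree information it needs. The required contrast ranges from the statistical limit to $n^{-1/6}$.

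The failure theorem holds for every $K$, but recovery is proved only for $K=2$. Recovery for larger $K$, sequential updates, and non-vanishing signal per edge remain open.

## Appendix

We work on an event of probability arbitrarily close to one, on which the $O_P$ and $o_P$ bounds below hold with deterministic constants and null sequences. The arguments about trajectories are then deterministic, and their error terms are uniform in the state and in $t$. The letters $c,C$ denote positive constants.

Let $T^\nu$ be the matrix with zero diagonal and off-diagonal entries $T^\nu(a_{ij})-\bar T^\nu$. Define $N^\nu$ by $T^\nu_{ij}=t^{*\nu}_{g(i)g(j)}+\sqrt nN^\nu_{ij}$ for all $i,j$. Then $\xi^\nu=N^\nu\mathbf 1$. Note that $|t^*_{kl}|=O(\varepsilon)$.

**Lemma A1.** The following bounds hold in probability.

(i) $|N^\nu|=O(1)$ and $\bar T=O(1/n)$.

(ii) $\langle\xi\xi^\top\rangle-\bar V$, $\langle x\xi^\top\rangle$ and $\langle\xi^{\otimes3}\rangle$ are $O(n^{-1/2})$.

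(iii) Within each community, the empirical law of $\xi$ converges to $N(0,I)$ in every moment and uniformly over half-planes.

(iv) $\langle v\,N^\nu v'\rangle=o(1)$ for any coordinates $v,v'$ of $(x,\xi)$.

**Proof.** Let $N_0^\nu$ have zero diagonal and entries $(T^\nu(a_{ij})-E\,T^\nu(a_{ij}))/\sqrt n$. Chebyshev's inequality gives $\bar T=O_P(1/n)$. Hence every absolute row sum of $N^\nu-N^\nu_0$ is $O_P(n^{-1/2})$, uniformly over rows, and it suffices to treat $N_0$.

By Ref. [16], a matrix with independent centered entries $X_{ij}$ has expected norm at most
$$C\Big[\max_i\big(\textstyle\sum_jEX_{ij}^2\big)^{1/2}+\max_j\big(\sum_iEX_{ij}^2\big)^{1/2}+\big(\sum_{i,j}EX_{ij}^4\big)^{1/4}\Big].$$
Applying this to the upper triangle proves (i).

For a fixed polynomial $p$, resampling one edge changes $\langle p(x,N_0\mathbf 1)\rangle$ by $O(n^{-3/2})$ in $L^2$. The Efron–Stein inequality bounds its variance by $O(1/n)$. The vectors $(N_0\mathbf 1)_i$ are centered, and their covariances are $I+O(\varepsilon)$ with average $\bar V+O(1/n)$. Their cumulants of order $j\ge3$ are $O(n^{1-j/2})$. This proves (ii) and the convergence of moments. Weak convergence follows, and it is uniform over half-planes because the limit has a density.

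Each quantity in (iv) is a sum over walks of length $j\le3$, normalized by $n^{-1-j/2}$. Its variance involves only pairs of walks that share an edge and together use each edge at least twice. Such a pair has at most $j+1$ vertices, so the variance is $O(1/n)$. The mean is $0$ for $j=1$ and $O(n^{-1/2})$ for $j=3$. For $j=2$ it is $O(\varepsilon)$, because $\langle x\rangle=0$. ∎

**Lemma A2.** Suppose $\min_k\bar\beta_k\ge c$, and write $z_k=z_k(\bar\beta)$. Define
$$J_\nu=Q\Delta_\nu Q^\top+\langle u(N^\nu u)^\top\rangle,\qquad P=RS^\top+\sum_\nu J_\nu Q\Delta_\nu,\qquad\Gamma=RR^\top+\sum_\nu J_\nu^2,$$
and put $h=|R|+\sum_\nu|J_\nu|$ and $B=1+s+\sqrt{\Lambda-s^2}\,|Q|$. Then
$$\beta'_{ik}\propto\hat\alpha_k\exp\big(z_k\cdot f_i-\tfrac12z_k^\top\Gamma z_k\big),\qquad f=R\xi+Px+\sum_\nu J_\nu(N^\nu u)^\circ+e, \tag{A1}$$
where $v^\circ=v-\langle v\rangle$ and $\|e\|\le C(h/\sqrt n+1/n)hB$.

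**Proof.** Let $R_\nu$ be column $\nu$ of $R$, and put $\vartheta^\nu_{kl}=(z_k+z_l)\cdot R_\nu+z_k^\top J_\nu z_l$. Step 2 fits the Gaussian law whose feature mean $t_{kl}$ is the weighted average of the $T(a_{ij})$. Inserting $\beta_{ik}=\bar\beta_k(1+z_k\cdot u_i)$ and (2) gives
$$t_{kl}-\bar T=n^{-1/2}\vartheta_{kl}(1+O(1/n)).$$
This is $o(1)$, since $h=O(B)=o(\sqrt n)$.

The log-density ratio of the laws with feature means $t_{kl}$ and $\bar T$ has the form $\theta_{kl}\cdot(T(a)-\bar T)-\psi_{kl}$. Put $\iota=h/\sqrt n+1/n$. Since $V(\bar T)=I+O(1/n)$, Taylor expansion gives
$$\sqrt n\,\theta_{kl}=\vartheta_{kl}+O(\iota h),\qquad n\psi_{kl}=\tfrac12|\vartheta_{kl}|^2+O(\iota h^2).$$
Up to a term free of $k$, the exponent in Step 3 is
$$\sum_l\bar\beta_l\Big[\sum_\nu\theta^\nu_{kl}\big(\sqrt n\,y_i^\nu+z_l\cdot(T^\nu u)_i\big)-\psi_{kl}(n-1-z_l\cdot u_i)\Big],$$
where $n^{-1/2}T^\nu u=R_\nu+Q\Delta_\nu x+(N^\nu u)^\circ$.

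Keeping only the main terms costs $O(\iota hB)$ in $\|\cdot\|$. After summing over $l$, the terms that depend on $k$ are
$$z_k\cdot Ry_i+\sum_\nu z_k\cdot J_\nu\big(R_\nu+Q\Delta_\nu x_i+(N^\nu u)_i^\circ\big)-\tfrac12|R^\top z_k|^2-\tfrac12\sum_\nu|R_\nu+J_\nu z_k|^2.$$
The terms $z_k\cdot J_\nu R_\nu$ cancel. Every function of $k$ is affine in $z_k$, so the error can be placed in $e$. ∎

**Proof of Lemma 1.** We have $|R|+|Q|=O(\rho)$ and $|\Delta_\nu|\le1/\omega$. By Lemma A1(i), (iv) and $d(u)\le\omega^{3/4}$,
$$\langle u(N^\nu u)^\top\rangle=o(\sqrt\omega\rho),\qquad\langle(N^\nu u)\xi^\top\rangle=o(\sqrt\omega).$$
Consequently $|J_\nu|=O(|Q|+\sqrt\omega\rho)$, both $|J_\nu|$ and $|P|$ are $O(\min(\omega,\rho))$, and
$$P=RS^\top+\sum_\nu Q\Delta_\nu Q^\top Q\Delta_\nu+o(|Q|). \tag{A2}$$
Also $B=O(1)$, so $\|e\|=o(\omega\rho)$.

In (A1), replace $z_k(\bar\beta)$ by $z_k(\hat\alpha)$ and $\Gamma$ by $RR^\top$. The first change adds $o(\omega\rho)$ to $f$ in norm. The second adds a vector of size $O(\omega\rho)$ that does not depend on $i$. We may thus take $f=f^0+w$, where
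$$f^0=R\xi+Px,\qquad\|w\|=O(\omega\rho),\qquad\langle w\xi^\top\rangle=o(\sqrt\omega|Q|+\omega\rho).$$

Let $M(f_i)=\sum_k\beta'_{ik}z_k(\hat\alpha)$, and let $\mathbb E_z$ average over $z=z_k(\hat\alpha)$ with $k\sim\hat\alpha$. Put
$$H_2=(z\cdot f)^2-|R^\top z|^2,\qquad H_3=(z\cdot f)^3-3(z\cdot f)|R^\top z|^2.$$
Expanding the numerator and denominator of $M$ gives
$$M(f)=f+\tfrac12\mathbb E_z[zH_2]+\tfrac16\mathbb E_z[zH_3]-\tfrac12\big(|f|^2-\operatorname{tr}RR^\top\big)f+O(|f|^4+\rho^4). \tag{A3}$$
This holds for all $f$ because $M$ is bounded. Moreover $|\nabla M(f)-I|\le C\min(1,|f|+\rho^2)$. Hölder's inequality therefore gives
$$\big\langle(1+|\xi|)\,|M(f)-M(f^0)-w|\big\rangle\le C\|w\|\sqrt\rho=o(\omega\rho).$$
We now average (A3), evaluated at $f^0$, using Lemma A1(ii) and (iii).

*Against $\xi$.* The linear term gives $R\bar V+O(\rho/\sqrt n)$. The quadratic term gives $O(\rho^2/\sqrt n)+o(\rho|P|)$. In the cubic terms, replace $f^0$ by $R\xi$ and then $\xi$ by a standard Gaussian vector $G$. This costs $O(\rho^2|P|)+o(\rho^3)$. Then $H_3$ is a third Hermite polynomial, which is orthogonal to $G$, and the other cubic term gives $-RR^\top R$. Including $w$,
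$$\langle M\xi^\top\rangle=R\bar V-RR^\top R+o(\sqrt\omega|Q|+\omega\rho).$$

*Against $x$.* The linear term gives $P+O(\rho/\sqrt n)$, and the quadratic term gives $o(\rho^2)+O(\rho|P|)$. The rest is $O(\omega\rho)$. Hence $\langle Mx^\top\rangle=P+o(\sqrt\omega\rho)$.

*Against $1$.* The linear term vanishes, and the same bounds give $\langle M\rangle=o(\omega)$, at a rate independent of $\eta_n\le1$.

Since $\beta'_{ik}=\hat\alpha_k(1+z_k(\hat\alpha)\cdot M(f_i))$, we obtain $\bar\beta'=\hat\alpha+o(\omega)$ and $u'=(I+o(\omega))M^\circ$. Now (4) follows from (A2), and (5) from $R'=\langle u'\xi^\top\rangle+Q'S$. Also $d(u')=O(\rho^2+\omega\rho)=O(\sqrt\omega\rho)$.

Finally, $\hat\alpha'$ minimizes the Kullback–Leibler divergence from $\bar\beta'$ over $\mathcal A$. Hence $|\hat\alpha'-\bar\beta'|\le C|\hat\alpha-\bar\beta'|\le\eta_n\omega$. ∎

**Lemma A3.** Suppose Assumption 2 holds, and let $\hat s$ be a top unit eigenvector of $S^\top S$.

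(i) Condition on the network and let $1\le a\le\sqrt n$. At time 0, the quantities
$$\bar\beta-E\bar\beta,\quad \frac R{1+s},\quad Q,\quad\langle u(N^\nu u)^\top\rangle,\quad\langle(N^\nu u)x^\top\rangle,\quad\langle(N^\nu u)\xi^\top\rangle$$
are $O(a/\sqrt n)$ except with probability $Ce^{-ca^2}$. Also $|R\hat s|\asymp(1+s)/\sqrt n$ in probability.

(ii) If $s=O(1)$, then at time 1, in probability, $\rho\asymp|R\hat s|\asymp n^{-1/2}$, $|Q|=O((s+\varepsilon)/\sqrt n)$ and $\hat\alpha=\bar\beta$.

**Proof.** The initial $u$ is a bounded linear image of $(\beta-E\beta)^\circ$. Hoeffding's inequality handles the linear forms. For the quadratic form we use the Hanson–Wright inequality [17]: for independent, centered, bounded $v_i$,
$$P(|v^\top Av-Ev^\top Av|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\,t/|A|)\}.$$
Here $A$ is $N^\nu$ with its rows and columns centered. Thus $|A|=O(1)$, $\|A\|_F=O(\sqrt n)$ and $\operatorname{tr}A=O(\sqrt n)$. The lower bound on $|R\hat s|$ follows from Lyapunov's central limit theorem and Lemma A1.

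For (ii), part (i) gives $h=O(n^{-1/2})$ and $P=RS^\top+O(\varepsilon/\sqrt n)$ at time 0. In (A1), $M(f)=f+O(\min(|f|,|f|^2)+1/n)$. This remainder averages to $O(1/n)$ against $x$, and by Hölder's inequality to $O(n^{-3/4})$ against $\xi$. Hence
$$\rho'=O(n^{-1/2}),\qquad Q'=RS^\top+O(\varepsilon/\sqrt n),\qquad R'=R(I+S^\top S)+o(n^{-1/2}).$$
Finally $\bar\beta'=\bar\beta+o(1)$ lies in $\mathcal A$. ∎

**Proof of Proposition 1.** The hypothesis implies $s^2=O(\tau+\omega)=o(1)$. We use $s$ only as an upper bound on $|S|$. If $s<\sqrt\omega/2$, raise it to $\sqrt\omega/2$, which leaves $\Xi\ge27/16$.

Both terms in (7) are nonincreasing on $[1/4,1]$, and the second increases on $[0,1/4]$. So there are a constant $\gamma>0$ and $v=v_n\in[\gamma,1/4]$ such that
$$q_*=\sqrt v\,\omega,\qquad r_*=(1-\gamma)(1-v)q_*/s$$
satisfy
$$\tau r_*+r_*^3\ge(1+\gamma)sq_*. \tag{A4}$$
Note that $r_*\le\sqrt\omega$ and $sq_*\ge c\omega^{3/2}$.

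Let $\mathcal B$ be the set of states that satisfy the last two conditions in (3) and
$$|Q|\le q_*,\qquad|R\Pi|\le r_*,\qquad|R(I-\Pi)|\le\sqrt\omega.$$
These states are small for a fixed $L$, because
$$\rho\le C(|R|+|Q|)+d(u). \tag{A5}$$
We show that $\mathcal B$ is invariant. First, (4) gives $|Q'|\le sr_*+vq_*+o(\omega)\le q_*$. Next, (5) gives
$$R'=(I-RR^\top)R\,[I-\tau\Pi-\tau'(I-\Pi)]+Q'S+o(\omega^{3/2}).$$
For a unit vector $p$ we have $|R^\top Rp|\ge|Rp|^2$, and so
$$|(I-RR^\top)Rp|^2\le|Rp|^2-(2-|R|^2)|Rp|^4.$$
The function $r-r^3$ increases near zero, and $S(I-\Pi)=0$. Using (A4), we obtain
$$|R'\Pi|\le r_*-\tau r_*-r_*^3+sq_*+o(\omega^{3/2})\le r_*,$$
$$|R'(I-\Pi)|\le\sqrt\omega-(1-o(1))\omega^{3/2}\le\sqrt\omega.$$
Lemma 1 supplies the remaining conditions, so $\mathcal B$ is invariant.

For (b), apply Lemma A3(i) with $1+\log m_n\ll a^2\ll n/\Lambda$. With probability tending to one, every start has $|R|+|Q|+\sum_\nu|J_\nu|=o(\omega)$. By Lemma A2, at time 1 it has $\rho=o(\omega)$ and $\bar\beta\in\mathcal A$. It therefore lies in $\mathcal B$ from then on.

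For (a), Lemma 1 gives on $\mathcal B$
$$R'=R+o(\rho),\qquad|Q'|\le\tfrac12|Q|+C(s+\sqrt\omega)\rho,\qquad d(u')\le C\sqrt\omega\rho.$$
At time 1 we have $\rho\asymp|R|>0$ and $|Q|=o(|R|)$. By (A5) and induction, these relations persist uniformly in $t$. Hence $\|u-R\xi\|=o(|R|)$ for all $t\ge2$.

The vectors $\bar\beta_kz_k-\bar\beta_lz_l$ span $\mathbb R^{K-1}$, so for some $k,l$ the image of this vector under $R^\top$ has length at least $c|R|$. Now
$$\beta_{ik}-\beta_{il}=\bar\beta_k-\bar\beta_l+(\bar\beta_kz_k-\bar\beta_lz_l)\cdot u_i.$$
Apart from $o(n)$ nodes, its sign is thus determined by a half-plane in $\xi_i$. By Lemma A1(iii), it is positive on a fraction $p+o(1)$ and negative on a fraction $1-p+o(1)$ of every community, with the same $p$. The community matched to $l$ has error at least $p-o(1)$, and the one matched to $k$ has error at least $1-p-o(1)$. This proves (a). ∎

For the rest of the Appendix, $K=2$. Put
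$$b^2=s^2+(\Lambda-s^2)q^2,\qquad\lambda=b^2|q|.$$
Since $|q|\le\rho\le1$, we have $b\ge\sqrt\Lambda|q|$. Call a state *informative* if $\min_k\bar\beta_k\ge c$, $|q|\ge1/n$, $b\to\infty$ and
$$(s+n^{-1/2})\rho+b\rho^2=o(\lambda). \tag{A6}$$
Let $\beta^*$ be the true assignment, and let $\ell=\langle|\beta_{\cdot1}-\beta^*_{\cdot1}|\rangle$ under the better matching of labels.

**Lemma A4.** From an informative state, the iteration reaches $\ell=o(1)$ within $O(\log n)$ steps.

**Proof.** We have $R=qS+O(\rho)$ and $J_\nu=\Delta_\nu q^2+O(\rho^2)$. With (A6), Lemma A2 gives
$$P=b^2q+o(\lambda),\quad\Gamma=b^2q^2+o(\lambda),\quad h=O(b|q|+\rho)=o(\lambda+\sqrt\lambda),\quad\|e\|=o(\lambda).$$
For the last bound, use $h^2=O(\lambda)$ and $B\asymp b=o(\sqrt n)$. With $m=(z_1+z_2)q/2$,
$$\log\frac{\beta'_{i1}}{\beta'_{i2}}=\log\frac{\hat\alpha_1}{\hat\alpha_2}+(z_1-z_2)\big[b^2q(x_i-m)+w_i\big],\qquad\|w\|=O(h)+o(\lambda). \tag{A7}$$

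Each $z_kq=\langle\beta_{\cdot k}x\rangle/\bar\beta_k$ lies between the two values of $x$. Their midpoint $m$ is therefore at distance at least $|q|$ from both values. Also $|m|=O(|q|)$, and the two values have opposite signs and are bounded away from zero. So $m$ lies between them, at distance at least $c$ from each.

We claim that
$$|q'|\ge c\min(1,\lambda),\qquad\rho'\le C(\rho+|q'|),\qquad\min_k\bar\beta'_k\ge\tfrac12\alpha_0\min_k\pi_k. \tag{A8}$$
By passing to subsequences, it suffices to treat two cases.

If $\lambda$ is bounded away from zero, then $\|w\|=o(\lambda)$. Apart from $o(n)$ nodes, (A7) moves the two communities in opposite directions from $\log(\hat\alpha_1/\hat\alpha_2)$, each by at least $c\lambda$. This gives the first and third bounds.

If $\lambda\to0$, linearize the logistic function. The remainder has average $O(\lambda^2+h^2)=o(\lambda)$, and
$$\langle fx\rangle=P+O\Big(|R|/\sqrt n+\rho\sum_\nu|J_\nu|+\|e\|\Big)=P+o(\lambda).$$
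Hence $|q'|\asymp\lambda$ and $\bar\beta'=\hat\alpha+o(1)$.

In both cases $\rho'\le C\min(1,\|f\|)\le C\min(1,\lambda+\rho)$, which completes (A8).

If $\lambda\le1$, then $|q'|\ge cb^2|q|$ and $b'\ge b$. By (A6) and (A8), the new left side of (A6) is $O(b'|q'|)=O(\lambda'/b)$. So the state remains informative, uniformly, and $|q|$ at least doubles. Within $O(\log n)$ steps we get $\lambda>1$, and hence $|q'|\ge c$. That state is informative with $\lambda\ge c\Lambda$, and one more use of (A7) gives $\ell=o(1)$. ∎

**Lemma A5.** Once $\ell=o(1)$, the bound (8) holds at all times after $O(\log n)$ further steps, with probability tending to one.

**Proof.** Put $D_l=\sqrt n(t^*_{1l}-t^*_{2l})$. By (2), $\Lambda_*:=\sum_l\pi_l|D_l|^2=\Lambda/(\pi_1\pi_2)$. Let $U_{il}=(N_0\beta^*_{\cdot l})_i\in\mathbb R^2$ and $G_i=\pm\sum_lD_l\cdot U_{il}$, with the plus sign if $g(i)=1$. Let $w=N(\beta_{\cdot1}-\beta^*_{\cdot1})$, so that $\|w\|^2=O(\ell)$.

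When $\ell=o(1)$, we have $t_{kl}=t^*_{kl}+O(\varepsilon\ell+n^{-1/2})=t^*_{kl}+o(\varepsilon)$. Hence $\theta_{kl}=t^*_{kl}+o(\varepsilon)$ and $\psi_{kl}=|t^*_{kl}|^2/2+o(\varepsilon^2)$. The new log-odds in favor of the true label of $i$ are therefore at least
$$\Lambda_*/2+G_i-o(\Lambda)-o(\sqrt\Lambda)|U_i|-C\sqrt\Lambda|w_i|.$$

Expanding the cumulant generating function of $T$ at arguments of size $O(\varepsilon)$ gives
$$Ee^{-G_i/2}=e^{(1+o(1))\Lambda_*/8},\qquad P(|U_i|>C_1\sqrt\Lambda)\le e^{-\Lambda_*}$$
for a large constant $C_1$.

Fix a small $\gamma>0$. The fraction of nodes with $C|w_i|>\gamma\sqrt\Lambda$ is $O(\ell/\Lambda)$, which is at most $\ell/2$. Using $(1+e^a)^{-1}\le e^{-a/2}$, we get $\ell'\le Y+\ell/2$, where
$$Y=e^{\gamma\Lambda}\big\langle e^{-\Lambda_*/4-G/2}\big\rangle+\big\langle\mathbf 1\{|U|>C_1\sqrt\Lambda\}\big\rangle.$$
The variable $Y$ does not depend on $t$. By Markov's inequality, $Y\le e^{-\Lambda_*/8+2\gamma\Lambda}$ with probability tending to one.

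Thus $\ell$ stays $o(1)$, and after $j$ steps $\mathrm{err}\le2\ell\le4Y+2^{1-j}$. The error is a multiple of $1/n$, so it is at most $8Y$ once $2^j\ge4n$. Finally let $\gamma\to0$ slowly. ∎

**Proof of Proposition 2.** By Lemmas A4 and A5, it suffices to reach an informative state. Let $\Xi\le1-c_0$. Then $\omega=O(s^2)$ and $\tau\le(1-c_0)s^2$. We pass to subsequences as needed.

*Suppose $s\to\infty$.* Put $\lambda_0=s^2/\sqrt n$. By Lemma A3(i), at time 0 we have $|P|\asymp\lambda_0$, while $h$, $\Gamma$ and $\|e\|$ are $o(\lambda_0)$. The argument for (A8), with $m=0$, gives $|q|\asymp\rho\asymp\min(1,\lambda_0)$ at time 1. Since $b\ge s\to\infty$, this state is informative.

*Suppose $s=O(1)$.* Take $\hat s=S^\top/s$. Let $r=R\hat s$, and let $r_\perp$ be the orthogonal component of $R$. On small states, Lemma 1 gives
$$q'=sr+\Lambda q^3+o(|q|+s\rho),$$
$$r'=(1-\tau-|R|^2)r+sq'+o(s|q|+s^2\rho),\qquad|r'_\perp|\le|r_\perp|+o(s|q|+s^2\rho).$$
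These relations are symmetric under a change of sign, so assume $r_1>0$. Lemma A3(ii) gives $\rho_1\asymp r_1\asymp n^{-1/2}$ and $q_1=O(sr_1)$. Hence $q_2=(1+o(1))sr_1$ and $r_2\ge(1+cs^2)r_1$.

Fix a large $L_0$, and let $t_0$ be the first time at which $q>L_0\omega$. We show by induction that before $t_0$
$$r'\ge(1+cs^2)r, \tag{A9}$$
except possibly during $O(1)$ final steps, in which $r'=(1+o(1))r$. Along with (A9) we carry, for $2\le t<t_0$,
$$0<q\le5L_0sr,\quad sr\le Cq,\quad|r_\perp|\le Cn^{-1/2}+o(r),\quad\rho\le C(r+q), \tag{A10}$$
with $C$ independent of $L_0$. Under (A10) the state is small, and the recursion becomes
$$q'=sr+\Lambda q^3+o(sr),\qquad r'=r+sq'-\tau r-r^3+o(s^2r). \tag{A11}$$

First we check that (A9) propagates (A10). While $\Lambda q^2\le1/2$, the bound $q\le3sr$ is preserved. Afterwards $sr\ge\omega/5$, so $q\le L_0\omega\le5L_0sr$. The second bound follows from $q'\ge(1-o(1))sr$ and (A11). The third holds because $|r_\perp|$ gains $o(s^2r)$ per step while $r$ gains at least $cs^2r$; the final steps add only $o(r)$. The fourth follows from (A5) and $d(u')=O(\sqrt\omega\rho)$. The last three bounds also hold at $t_0$.

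It remains to prove (A9). If $\Lambda s^4\to\infty$, then $r^2=O(\omega^2/s^2)=o(s^2)$. So (A9) follows from (A11) and $\tau\le(1-c_0)s^2$.

Suppose instead that $\Lambda s^4=O(1)$. Then $s\to0$, and each step has $r'=(1+o(1))r$. Choose $\gamma>0$ with $(1-\gamma)^{-3}(1-c_0)\le1-c_0/2$. Let
$$h_*=\max_{p>0}(p-\Lambda p^3)=2\omega/\sqrt{27}.$$
While $(1-\gamma)sr\le h_*$, let $p(r)$ be the smallest positive solution of $p-\Lambda p^3=(1-\gamma)sr$. Then $p(r)\asymp sr$. The ratio $p(r)/(sr)$ is a continuous function of $sr/\omega$ on a compact interval, so $p(r')=p(r)+o(sr)$ whenever both are defined.

The inequality $q\ge p(r)$ holds at time 2. It persists, because
$$q'\ge sr+\Lambda p(r)^3-o(sr)=p(r)+(\gamma-o(1))sr.$$
Taking $v=\Lambda p(r)^2$ in (7) gives
$$\tau r+r^3\le(1-\gamma)^{-3}\,\Xi\,s\,p(r)\le(1-c_0/2)\,s\,p(r).$$
Together with (A11), this proves (A9).

Once $(1-\gamma)sr>h_*$, we have $q'-q\ge sr-h_*-o(\omega)\ge c\omega$. So $t_0$ arrives within $O(1)$ further steps, during which $r$ changes by a factor $1+o(1)$. This completes the induction.

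In both cases $t_0=O((1+s^{-2})\log n)$. At time $t_0$ we have $b\ge L_0$, $s\rho\le Cq$ and $\rho^2\le C\omega$, with $C$ independent of $L_0$. The left side of (A6) is therefore at most $C\lambda/L_0^2$. Letting $L_0\to\infty$ slowly gives an informative state. ∎

**Proofs of Theorems 1 and 2.** Take $\Pi=I$ and $\tau=\tau'=0$ in (6). Then $E=O(\Lambda/n)$, which is $o(\omega)$ in Theorem 1 and $o(s^2)$ in Theorem 2. Since $\max_vv(1-v)^3=27/256$, Propositions 1 and 2 apply respectively. ∎

**Proof of Proposition 3.** We have $b\ge\sqrt\Lambda|q|\to\infty$. The left side of (A6) is $O(b)$, while $\lambda/b\ge\sqrt\Lambda q^2\to\infty$. So the start is informative, and Lemmas A4 and A5 apply. ∎

**Proof of Theorem 3.** Since $Z_n\Rightarrow N(0,1)$, it suffices to treat deterministic label sequences with $Z_n\to z$, where $z\ne0$ and $|z|\ne\zeta(\kappa)$. Code the labels as $\chi_i=\pm1$, with average $\bar\chi=Z_n/\sqrt n$.

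After normalization, the edge means are $\tilde\delta(\chi_i\chi_j-\bar\chi^2)$ with $\tilde\delta\sim\delta$. The common variance is $1-\tau$, where $\tau=\tilde\delta^2(1-\bar\chi^4)\sim\delta^2$. Direct calculation gives
$$t^*_{g(i)g(j)}=(\chi_i\chi_j-\bar\chi^2)\,\tilde\delta\,\big(1,-\sqrt2\tilde\delta\bar\chi^2\big),\qquad\bar V=\operatorname{diag}(1-\tau,\,1-\tau^2).$$
Hence $s^2\sim\delta^2z^2$ and $\Lambda\sim n\delta^2$.

Let $\Pi$ project onto $(1,-\sqrt2\tilde\delta\bar\chi^2)$. Then (6) holds with $\tau'=\tau^2$ and $E=O(|\delta|^3/n)$, which is both $o(\omega)$ and $o(s^2)$. Also $\varepsilon=O(s)$, and
$$\Xi\to\max_{0\le v\le1}\Big\{\frac{1-v}{z^2}+\frac{v(1-v)^3}{\kappa z^4}\Big\},$$
read as $\infty$ when $\kappa=0$. Solving the quadratic in $z^2$ shows that this limit is below 1 if $|z|>\zeta(\kappa)$ and above 1 if $|z|<\zeta(\kappa)$.

Proposition 1 gives (ii). In case (i) we have $\kappa>0$, so $\Lambda\ge cn^{2/3}$. The bound (8) from Proposition 2 is then less than $1/n$, and the recovery is exact. ∎
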